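# Exact Matrix Completion with Side Information without a Dual Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Features of the rows and columns of a matrix can make it recoverable from $O(\log N)$ entries, where $N$ is its larger dimension. Lu, Liang, Sun and Bi stated such a theorem for their sparse interactive model and argued it by the golfing scheme. The version treated in their supplement has orthonormal features and imposes the model as a constraint. We prove it by a one-paragraph dimension count, with the same sample size, a higher success probability and fewer hypotheses. The broader version in their main text is false, and we give counterexamples. We then prove a corrected version for all features of full row rank. This second proof estimates a single random sum, constructs no dual certificate, and saves a logarithmic factor.

## 1 Introduction

Recommendation and many other learning tasks call for filling in a matrix $F\in\mathbb R^{m\times n}$ of rank $r$ from its entries on a random set $\Omega$. The standard convex method [1] is

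$$\min_E\ \|E\|_*\quad\text{subject to}\quad R_\Omega(E)=R_\Omega(F),\tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm and $R_\Omega$ sets the entries outside $\Omega$ to zero. Exact recovery is usually proved by constructing a dual certificate [1, 2]. The simplest construction we know is the golfing scheme of Gross [5], as used by Recht [11], which corrects a candidate certificate on successive independent batches of samples. Recently, Hariri [6] and Yan et al. [16] reached the optimal rate for (1), with certificates analyzed by trace moments and by $U$-statistics, respectively.

Side features reduce the number of entries needed. Xu, Jin and Zhou [15] and Chen [3] adapted golfing to orthonormal features and obtained rates logarithmic in $N=\max(m,n)$. Ledent et al. [7] allowed other features, at a cost quadratic in the inverse of their smallest singular value. These works minimize the nuclear norm of a matrix of feature interactions. Lu, Liang, Sun and Bi [9] instead put a sparsity penalty on that matrix and the nuclear norm on the completion. Their proof follows [15], with four concentration lemmas followed by golfing.

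This paper revisits their main result, [9, Theorem 1], and makes three contributions.

(i) We prove the theorem in the setting of the supplement of [9], for every choice of the tuning parameter. No concentration inequality is needed (Theorem 1).

(ii) We show that the statement in the main text of [9] cannot be proved as printed. Its relaxed program never returns the true pair exactly, and for some features its sample size is too small for any estimator (Proposition 3).

(iii) We prove a corrected statement for all features of full row rank, keeping the numerical constant of [9] and dropping one logarithmic factor (Theorem 2). The only nonelementary input is the trace inequality behind the matrix Bernstein bound.

## 2 The Interactive Model

Let $X\in\mathbb R^{a\times m}$ and $Y\in\mathbb R^{b\times n}$ be the feature matrices, with columns $x_i$ and $y_j$. Let $g$ be a norm on $\mathbb R^{a\times b}$, the main example being the entrywise norm $\|G\|_1$. Section 2 of [9] gives the model in a relaxed form,

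$$\min_{G,E}\ \tfrac12\|X^TGY-E\|_F^2+\lambda_G\,g(G)+\lambda_E\|E\|_*\quad\text{subject to}\quad R_\Omega(E)=R_\Omega(F),\tag{2}$$

and in a constrained form, which we write with $\lambda=\lambda_G/\lambda_E$ as

$$\min_{G,E}\ \lambda\,g(G)+\|E\|_*\quad\text{subject to}\quad E=X^TGY,\quad R_\Omega(E)=R_\Omega(F).\tag{3}$$

The main text of [9] states the recovery theorem for (2) and features of full row rank. The supplement restates it for orthonormal features, meaning $XX^T=I$ and $YY^T=I$. The proof there compares only pairs with $E=X^TGY$, so the program it analyzes is (3). It also uses a hypothesis, called A3, that ties the tuning parameters to the target and appears in neither statement.

## 3 Recovery Analysis

Throughout, $X$ and $Y$ have full row rank, and the target $F=E_0=X^TG_0Y$ is fixed and has rank $r\ge1$. The set $\Omega$ is uniform among sets of $|\Omega|$ entries. Complete proofs follow the references, in the supplementary materials.

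### 3.1 Sample Complexity of Exact Recovery

We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. Let $F=U\Sigma V^T$ be a compact singular value decomposition. Let $P_U,P_V,P_X,P_Y$ be the orthogonal projections onto the column spaces of $U,V,X^T,Y^T$. The coherence parameters are

$$\mu_0=\max_{i,j}\Big\{\frac mr\|P_Ue_i\|^2,\frac nr\|P_Ve_j\|^2\Big\},\qquad \mu_1=\frac{mn}r\|UV^T\|_\infty^2,$$

$$\mu_{XY}=\max_{i,j}\Big\{\frac ma\|x_i\|^2,\frac nb\|y_j\|^2\Big\},\qquad \mu=\max(\mu_0,\mu_{XY}).$$

The squares in $\mu_0$ are missing in [9]. We read this as a misprint of the standard definition [1], since otherwise $\mu_0\ge\sqrt{N/r}$. Restoring them only decreases $\mu_0$, so Theorems 1 and 2 hold under either reading.

Let $\Sigma_X,\Sigma_Y$ be the diagonal matrices of singular values of $X,Y$, and put

$$\sigma=\max(\|\Sigma_X^{-1}\|_*,\|\Sigma_Y^{-1}\|_*),\qquad \kappa=\max(\|\Sigma_X^{-1}\|^2,\|\Sigma_Y^{-1}\|^2),\qquad \nu=\kappa\mu_{XY}.$$

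Fix $p>1$ and let $q_0=\frac12(1+\log(a/r))\ge\frac12$. Theorem 1 of [9] asserts that if

$$|\Omega|\ \ge\ \frac{64p}3\,\sigma\mu\max(\mu_1,\mu)\Big(1+\log\frac ar\Big)r(a+b)\log N,\tag{4}$$

then $(G_0,E_0)$ is the unique optimizer, except with probability

$$\delta=4(q_0+1)N^{1-p}+2q_0N^{2-p}.$$

It also assumes that the right side of (4) is at most $T_1=\frac{8p}3\sigma^2\mu^2(ab+r^2)\log N$. Our first theorem gives the version in the supplement of [9], without this assumption and without A3.

**Theorem 1.** *Except with probability at most $ab\exp(-|\Omega|/(\nu^2ab))$, the pair $(G_0,E_0)$ is the unique optimizer of (3) for all $\lambda\ge0$ and all $g$. In particular, if $X,Y$ are orthonormal and (4) holds, the failure probability is at most $N^{-40p}\le\delta$.*

The reason is that orthonormal features have $\sigma=\max(a,b)$. Thus (4) supplies enough equations to determine all $ab$ entries of $G$. The proof is a coupon-collector argument based on a trace inequality between coherence and support size, which also appears in [16, Eq. (2)].

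The next theorem does not rely on this slack. Fix a subgradient $\Gamma$ of $g$ at $G_0$, such as $\operatorname{sgn}(G_0)$ for the $\ell_1$ norm, and define

$$W=UV^T+\lambda X^T(XX^T)^{-1}\Gamma(YY^T)^{-1}Y,\qquad \mu_1(\lambda)=\frac{mn}r\|W\|_\infty^2.$$

The function $\mu_1(\lambda)$ is continuous, and $\mu_1(0)=\mu_1$.

**Theorem 2.** *Let $\lambda\ge0$ and $K=\nu\max(\mu_0,\mu_1(\lambda))\,r(a+b)$. Except with probability at most*

$$4N^{3/2}\exp\big(-|\Omega|/(17K)\big),$$

*the pair $(G_0,E_0)$ is the unique optimizer of (3). In particular, suppose $\mu_1(\lambda)\le\frac54\max(\mu_1,\mu)$, as holds for all sufficiently small $\lambda$. Then the failure probability is at most $\delta$ whenever*

$$|\Omega|\ \ge\ \frac{64p}3\,\kappa\mu\max(\mu_1,\mu)\,r(a+b)\log N.\tag{5}$$

Condition (5) is (4) with $\sigma(1+\log(a/r))$ replaced by $\kappa$. It follows from (4) whenever $\kappa\le\sigma$, and it always follows from (4) with $\sigma^2$ in place of $\sigma$.

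For orthonormal features and $\lambda=0$, Theorem 2 gives the guarantee of [15] without its logarithm of $a/r$. For $X=I$, $Y=I$ and $\lambda=0$, it shows that $O(\max(\mu_0,\mu_1)rN\log N)$ entries suffice for (1), one logarithm fewer than in [11]. Like [9, 11, 15], and unlike [3, 6, 16], it involves $\mu_1$.

The proof normalizes a competing direction in the entrywise $\ell_1$ norm and shows that the sample cannot miss it. Its ingredients have the following sources.

- Doubling the sample goes back to Vapnik and Chervonenkis [14].
- Removing absolute values from a signed sum is a case of the contraction principle [8]. We include its short proof.
- Combining contraction with a projection of the random signs comes from Talagrand's embedding of subspaces of $L_1$ [12], in the elementary form of Cohen and Peng [4].

Contraction has also been applied to squared entries to bound the error in noisy completion [10]. We know of no earlier use of the $\ell_1$ argument for exact completion. It replaces the near-isometry estimate on the tangent space, the splitting into batches and the certificate.

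### 3.2 Necessity of the Corrections

Theorem 2 departs from the printed statement in three ways: it concerns (3), it uses $\kappa$, and it depends on $\lambda$. Each has a reason.

**Proposition 3.**

*(a) If $\lambda_G>0$, then $(G_0,E_0)$ is not an optimizer of (2) for any $\Omega$. However, if it is the unique optimizer of (3) for some $\lambda>0$, then the optimizers of (2) with $(\lambda_G,\lambda_E)=(t\lambda,t)$ converge to it as $t\downarrow0$.*

*(b) There are features $X=Y\in\mathbb R^{2\times N}$ with $\kappa\sim\sigma^2\sim N$ as $N\to\infty$, and two targets with $r=\mu_0=\mu_1=\mu_{XY}=1$, such that every estimator has success probability at most $\frac12+|\Omega|/N$ on one of them.*

*(c) For one of these targets, if $g=\|\cdot\|_1$ and $\lambda>1/N$, then (3) succeeds with probability at most $|\Omega|/N^2$.*

Take $p=3$ in (b). The threshold (4) has order $\sqrt N\log N$, while $T_1$ has order $N\log N$ and $\delta\to0$. At that threshold all the printed hypotheses hold for large $N$, yet no estimator meets the conclusion.

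Part (b) also shows that the power of $\kappa$ in Theorem 2 cannot be lowered. Part (c) shows that a guarantee for all $\lambda$ must pay the factor $\kappa^2$ found in Theorem 1.

## 4 Conclusion

For orthonormal features, the sample size in [9] leaves the constrained model with a single feasible point, and counting dimensions proves this. For general features the printed theorem needs correction, and the corrected theorem follows from a direct estimate in the $\ell_1$ norm. We leave open whether this argument can also dispense with $\mu_1$.

---

# Supplementary Materials

## A Proofs of Exact Recovery

Write $s=|\Omega|$, and $e_\xi=e_ie_j^T$ for an entry $\xi=(i,j)$. The map $D\mapsto X^TDY$ is injective, so its range $L$ has dimension $ab$. The orthogonal projection onto $L$ is $M\mapsto P_XMP_Y$. It is the sum of the two orthogonal projections

$$P_T(M)=P_UMP_Y+P_XMP_V-P_UMP_V,\qquad P_{T^\perp}(M)=(P_X-P_U)M(P_Y-P_V).$$

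Since $\|P_Xe_i\|^2=x_i^T(XX^T)^{-1}x_i\le\kappa\|x_i\|^2$, and likewise for $Y$, we have

$$\|P_Xe_i\|^2\le\frac{\nu a}m,\qquad \|P_Ye_j\|^2\le\frac{\nu b}n.\tag{6}$$

Summing over $i$ gives $\nu\ge1$. In the same way, $\mu_0\ge1$. Finally, let

$$w=\|W\|_\infty,\qquad \mathcal D=\{\Delta\in L:\ \|\Delta\|_1=mn,\ \ \|P_{T^\perp}\Delta\|_*\le mnw\}.$$

This set is compact and contains a multiple of $F$.

**Lemma 1.** *Either of the following conditions makes $(G_0,E_0)$ the unique optimizer of (3).*

**A1.** *No nonzero member of $L$ vanishes on $\Omega$.*

**A2.** *No member of $\mathcal D$ vanishes on $\Omega$.*

**Proof.** Any other feasible pair is $(G_0+D,F+\Delta)$, where $\Delta=X^TDY$ is nonzero and vanishes on $\Omega$. Under A1 there is no such pair.

For A2, suppose such a pair has objective value at most that of $(G_0,E_0)$. Let $U_\perp,V_\perp$ be the singular vector matrices in a compact singular value decomposition of $P_{T^\perp}\Delta$. Pairing $F+\Delta$ with $UV^T+U_\perp V_\perp^T$, which has spectral norm one, gives

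$$\|F+\Delta\|_*\ge\|F\|_*+\langle UV^T,\Delta\rangle+\|P_{T^\perp}\Delta\|_*.$$

Also $g(G_0+D)\ge g(G_0)+\langle\Gamma,D\rangle$, and $\langle UV^T,\Delta\rangle+\lambda\langle\Gamma,D\rangle=\langle W,\Delta\rangle$. Hence

$$\|P_{T^\perp}\Delta\|_*\le-\langle W,\Delta\rangle\le w\|\Delta\|_1.$$

A multiple of $\Delta$ therefore lies in $\mathcal D$, contrary to A2. ∎

Both conditions persist when entries are added to $\Omega$. The set of $s$ independent uniform draws can be padded at random to a uniform set of size $s$. It therefore suffices to bound the failure probabilities for $s$ independent draws.

### A.1 Condition A1 holds with high probability

**Proof of Theorem 1.** Put $K_0=\nu^2ab$. Let $L_t\subseteq L$ be the subspace of matrices vanishing at the first $t$ draws, and let $Q_t$ be the orthogonal projection onto it. Then

$$\dim L_t=\sum_\xi\|Q_te_\xi\|_F^2,\qquad \|Q_te_\xi\|_F^2\le\|P_Xe_\xi P_Y\|_F^2\le\frac{K_0}{mn}$$

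by (6). So at least a fraction $\dim L_t/K_0$ of the entries satisfy $Q_te_\xi\ne0$. Drawing such an entry lowers the dimension by one. Thus $\mathbb E\dim L_{t+1}\le(1-1/K_0)\,\mathbb E\dim L_t$, and

$$\Pr(\text{A1 fails})\le\mathbb E\dim L_s\le ab\,e^{-s/K_0}.$$

For orthonormal features, $\nu\le\mu$ and $\sigma(a+b)=\max(a,b)(a+b)\ge2ab$. Then (4) gives $s\ge42pK_0\log N$, so the failure probability is at most $N^{2-42p}\le N^{-40p}$. ∎

### A.2 Condition A2 holds with high probability

We use [13, Lemma 3.4], which states that independent bounded random symmetric matrices $H_t$ satisfy

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tH_t\Big)\le\operatorname{tr}\exp\Big(\sum_t\log\mathbb Ee^{H_t}\Big).\tag{7}$$

It yields the following standard form of the matrix Bernstein bound.

**Lemma 2.** *Let $B_1,\dots,B_k$ be independent $d_1\times d_2$ random matrices such that $\|B_t\|$, $\|\mathbb EB_tB_t^T\|$ and $\|\mathbb EB_t^TB_t\|$ are all at most $K$. Let $\varepsilon_t$ be uniform signs, independent of each other and of the matrices. Then*

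$$\mathbb E\exp\Big(\frac1{4K}\Big\|\sum_t\varepsilon_tB_t\Big\|\Big)\le(d_1+d_2)\,e^{k/(31K)}.$$

**Proof.** Let $\tilde B_t=\begin{pmatrix}0&B_t\\B_t^T&0\end{pmatrix}$ and $H_t=\varepsilon_t\tilde B_t/(4K)$. The exponent on the left is the largest eigenvalue of $\sum_tH_t$. Since $\cosh(x/4)\le1+x^2/31$ for $|x|\le1$,

$$\mathbb Ee^{H_t}=\mathbb E\cosh\frac{\tilde B_t}{4K}\preceq\Big(1+\frac1{31K}\Big)I.$$

Now apply (7). ∎

**Proof of Theorem 2.** Let $\rho$ be the probability that A2 fails for $s$ independent draws, and put $\theta=1/(8K)$. Draw $2s$ uniform entries $\xi_t$ and $2s$ uniform signs $\varepsilon_t$, all independent, and set

$$Z=\sup_{\Delta\in\mathcal D}\sum_{t=1}^{2s}\varepsilon_t|\Delta_{\xi_t}|,\qquad S=\sum_{t=1}^{2s}\varepsilon_te_{\xi_t}.$$

We bound $\mathbb Ee^{\theta Z}$ from below and from above.

*Step 1: failure makes $Z$ large.* With probability at least $\frac12$, at most $s$ signs are negative. Fix such signs. With probability at least $\rho$, some $\Delta\in\mathcal D$ vanishes at all draws with a negative sign. Fix these draws and this $\Delta$. The other draws, at least $s$ in number, are still uniform, and each has $\mathbb E|\Delta_{\xi_t}|=1$. The conditional mean of $Z$ is therefore at least $s$, and Jensen's inequality gives

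$$\mathbb Ee^{\theta Z}\ge\frac\rho2\,e^{\theta s}.\tag{8}$$

*Step 2: remove the absolute values.* For bounded functions $h,x$ on $\mathcal D$, put $z_\pm=\sup(h\pm x)$. Then

$$\sup(h+|x|)=\max(z_+,z_-),\qquad \sup(h-|x|)\le\min(z_+,z_-).$$

So $\mathbb Ee^{\theta\sup(h+\varepsilon|x|)}\le\mathbb Ee^{\theta\sup(h+\varepsilon x)}$ for a uniform sign $\varepsilon$. Apply this to each $\varepsilon_t$ in turn, with all other variables fixed, to get

$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(\theta\sup_{\Delta\in\mathcal D}\langle S,\Delta\rangle\Big).\tag{9}$$

*Step 3: bound the linear sum.* For $\Delta\in\mathcal D$,

$$\langle S,\Delta\rangle=\langle P_TS,\Delta\rangle+\langle P_XSP_Y,P_{T^\perp}\Delta\rangle\le mn\|P_TS\|_\infty+mnw\|P_XSP_Y\|.\tag{10}$$

The two terms on the right equal $\|\sum_t\varepsilon_tB_{\xi_t}\|$ and $\|\sum_t\varepsilon_tC_{\xi_t}\|$. Here $B_\xi$ is the $mn\times mn$ diagonal matrix listing the entries of $mn\,P_Te_\xi$, and $C_\xi=mnw\,P_Xe_\xi P_Y$. We check the hypotheses of Lemma 2 for both, with $\xi$ uniform.

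By (6),

$$\|P_Te_\xi\|_F^2=\langle P_Te_\xi,e_\xi\rangle\le\|P_Ue_i\|^2\|P_Ye_j\|^2+\|P_Xe_i\|^2\|P_Ve_j\|^2\le\frac K{mn}.$$

The diagonal entry of $B_\xi$ indexed by $\eta$ is $mn\langle P_Te_\eta,P_Te_\xi\rangle$. Its absolute value is at most $K$, and its mean square is $mn\|P_Te_\eta\|_F^2\le K$.

Next, $mnw^2=\mu_1(\lambda)r$. By (6), $\|C_\xi\|^2\le\mu_1(\lambda)r\nu^2ab\le K^2$. Moreover,

$$\mathbb EC_\xi C_\xi^T=\mu_1(\lambda)rb\,P_X,\qquad \mathbb EC_\xi^TC_\xi=\mu_1(\lambda)ra\,P_Y,$$

and both have norm at most $K$.

Combining (8)–(10) with the Cauchy–Schwarz inequality and Lemma 2 gives

$$\frac\rho2\,e^{s/(8K)}\le\sqrt{2mn(m+n)}\;e^{2s/(31K)}.$$

Since $\frac18-\frac2{31}>\frac1{17}$, we obtain $\rho\le4N^{3/2}e^{-s/(17K)}$. Lemma 1 now gives the first assertion.

For the second, $17\cdot\frac54<\frac{64}3$, so (5) implies $s\ge17pK\log N$. Hence

$$\rho\le4N^{3/2-p}\le4N^{1-p}+N^{2-p}\le\delta.\qquad∎$$

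## B Proof of Proposition 3

**(a)** Replacing $G_0$ by $(1-t)G_0$ keeps the pair feasible for (2). It changes the objective by $\frac12t^2\|F\|_F^2-t\lambda_Gg(G_0)$, which is negative for small $t>0$.

Now let $(G_t,E_t)$ optimize (2) with parameters $(t\lambda,t)$. Comparison with $(G_0,E_0)$ gives

$$\frac1{2t}\|X^TG_tY-E_t\|_F^2+\lambda g(G_t)+\|E_t\|_*\le\lambda g(G_0)+\|E_0\|_*.$$

Thus the pairs are bounded and their residuals tend to zero. Every limit point as $t\downarrow0$ is feasible and optimal for (3), so it equals $(G_0,E_0)$.

**(b)** We adapt the missed-row argument of [2]. Let $X=Y$ have rows $N^{-1/2}(1,\dots,1)$ and $N^{-1/2}(1,0,\dots,0)$. Then $\mu_{XY}=1$. The matrix $XX^T$ has trace $1+1/N$ and determinant $(N-1)/N^2$, so its eigenvalues are asymptotic to $1$ and $1/N$. Hence $\kappa\sim\sigma^2\sim N$. Take

$$G_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad G_0'=\begin{pmatrix}1&-2\\-2&4\end{pmatrix}.$$

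The targets are $uu^T$ and $u'u'^T$, where $u=N^{-1/2}(1,1,\dots,1)^T$ and $u'=N^{-1/2}(-1,1,\dots,1)^T$. Both have $r=\mu_0=\mu_1=1$. They differ in $2(N-1)$ entries, so the observations coincide except with probability at most $2|\Omega|/N$. The two success probabilities of any estimator therefore sum to at most $1+2|\Omega|/N$.

**(c)** Replace the entry $4$ of $G_0'$ by $0$. This changes only entry $(1,1)$ of $E$, by $4/N$. It raises $\|E\|_*$ by at most $4/N$ and lowers $\lambda\|G\|_1$ by $4\lambda>4/N$. Recovery therefore requires $(1,1)\in\Omega$, which has probability $|\Omega|/N^2$. ∎
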